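# How Many Training Images Replace Knowledge of the Blur When Classifying Noisy Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-class discrimination of images that are blurred by an unknown convolution and observed with additive noise. The images lie on a periodic grid of $N$ pixels, the noise is stationary and Gaussian with known covariance, and the contrast between the classes is a Gaussian random field of unknown amplitude. For an arbitrary family of blurs, we show that $n\to\infty$ training images make knowledge of the blur asymptotically worthless if and only if a metric entropy of the family is $o(n)$. Whenever this holds, a cross-validated centroid classifier suffices. We then find the required sample size when the noise covariance has bounded condition number. For log-concave blurs no wider than the image, it is of order $\log\log N$ in one dimension and $\log N$ in higher dimensions. For arbitrary nonnegative blurs it is of order $N$. For infinitely divisible blurs, which also have of order $N$ free parameters, it is only $(\log N)^3$, up to a factor $(\log\log N)^2$. The last result rests on a sparse approximation theorem for infinitely divisible distributions.

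**Keywords:** Centroid classifier; Correlation inequality; Cross-validation; Infinite divisibility; Metric entropy; Point spread function.

## 1. INTRODUCTION

Suppose that training images from two populations have the form $Y_{ij}=T\mu_j+R\xi_{ij}$. Here $\mu_j$ is the mean scene in population $j$, the convolution $T$ blurs it, and the convolution $R$ turns the white noise $\xi_{ij}$ into correlated noise. A new image is to be assigned to one of the populations.

Carroll, Delaigle, and Hall (2012) asked how such data should be transformed before classification. They showed that inverting $T$ is generally a mistake and that, in their asymptotic setting, the centroid classifier does best after inverting $R$. They proposed to choose a convolution by cross-validation, and concluded that their advice would stand even if $T$ were known.

Their limiting error rate contains no contribution from estimating the centroids. In their application, however, there are 29 training images and several thousand pixels. In that regime the blur matters, because it indicates the frequencies at which the estimated centroids can be trusted. With white noise and a weak contrast, the best transform is to apply the blur a second time (Section 2.2). Thus a basic question remains. How many training images are needed before knowledge of $T$ can be dispensed with, and is cross-validation the right substitute for it?

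We answer this question for every family of blurs, in a Gaussian model on a periodic grid of $N$ pixels. Theorem 1 gives a necessary and sufficient entropy condition, and shows that cross-validation succeeds whenever any method does. Theorem 2 evaluates the condition, for noise with bounded condition number, as follows.

| What is known about the blur | Order that the training sample size must exceed |
|---|---|
| Log-concave, no wider than the image, dimension 1 | $\log\log N$ |
| Log-concave, no wider than the image, dimension $\ge2$ | $\log N$ |
| Infinitely divisible | $(\log N)^3$, up to a factor $(\log\log N)^2$ |
| Nonnegative | $N$ |

In the first three rows, if the sample size is of smaller order, then every classifier is reduced to guessing in some problem that is solved almost perfectly when the blur is known.

The third row is the least expected. Infinitely divisible blurs are those that accumulate from many independent scatterings. They include lattice versions of the stable laws used for blind deconvolution by Carasso (2001), and the blurs simulated by Carroll, Delaigle, and Hall. They have as many free parameters as arbitrary nonnegative blurs, yet they require exponentially fewer training images. The reason is Theorem 3: any symmetric infinitely divisible law on the grid is close, in relative $\ell^2$ norm, to one with only $O\{(\log N)^2\}$ distinct jumps.

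Noise accumulation in high-dimensional centroid and linear rules has been studied by Bickel and Levina (2004), Fan and Fan (2008), and Hall and Pham (2010). Ingster, Pouet, and Tsybakov (2009) treated sparse contrasts, and Dobriban and Wager (2018) treated random ones. Work on estimating point spread functions, such as Hall and Qiu (2007), concerns restoration. Entropy characterizations of other learning problems were given by Benedek and Itai (1991) and Yang and Barron (1999), and the proof of Theorem 1 follows their general plan. The first two rows of the table have analogs in adaptive detection (Spokoiny 1996; Arias-Castro, Donoho, and Huo 2005).

The closest relatives of Theorem 3 are the sparsifiers of Cayley graphs of Khanna, Putterman, and Sudan (2024) and Hsieh et al. (2025). These approximate the logarithm of the transfer function within a factor $1\pm\delta$. Here $\delta$ would have to be of order $1/\log N$, so even $\delta^{-2}\log N$ generators would not give the correct exponent. We argue instead from the correlation inequality of Ginibre (1970).

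Section 2 describes the model and the classifier, and Section 3 states the results. Proofs are given in the Appendix.

## 2. METHODS

### 2.1 Model and Classification Problem

Let $\mathcal D=(\mathbb Z/L\mathbb Z)^d$, where $L\ge3$ is odd, and put $N=L^d$. The Fourier frequencies form the set $\mathcal F=(2\pi/L)\mathbb Z^d\cap(-\pi,\pi)^d$. We observe

$$Y_{ij}=T\mu_j+R\xi_{ij},\qquad 1\le i\le n/2,\quad j=1,2,\tag{2.1}$$

where the $\xi_{ij}$ are independent standard Gaussian white noises on $\mathcal D$. The real convolutions $T$ and $R$ have transfer functions $\varphi_T$ and $\varphi_R$ on $\mathcal F$, and $R$ is invertible. The mean scenes are

$$\mu_1=\mu+\alpha\zeta,\qquad\mu_2=\mu-\alpha\zeta .$$

The background $\mu$ and the amplitude $\alpha\ge0$ are arbitrary. The contrast $\zeta$ is a further white noise, drawn once and never observed. A stationary correlated contrast is covered by absorbing its filter into $T$.

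A new image $Y$ comes from either population with probability $1/2$. The error rate $e(\mathcal C)$ of a classifier $\mathcal C$ is averaged over $\zeta$, the training data and $Y$. Let $e^*$ be the smallest error rate possible when $T$, $R$, $\alpha$ and $\mu$ are known. If $T$ is known only to lie in a family $\mathcal T$, the price of that ignorance is the minimax regret

$$\mathcal R(\mathcal T)=\inf_{\mathcal C}\ \sup_{T\in\mathcal T,\ \alpha,\ \mu}\{e(\mathcal C)-e^*\}.$$

The infimum is over all classifiers, possibly randomized, that may depend on $R$ and $\mathcal T$. Clearly $0\le\mathcal R\le1/2$.

### 2.2 The Best Transform When the Blur Is Known

We use coordinates in the real orthonormal basis $N^{-1/2}\{\cos(t\cdot r)+\sin(t\cdot r)\}$, $t\in\mathcal F$. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Define

$$x(t)=\frac{n\alpha^2|\varphi_T(t)|^2}{|\varphi_R(t)|^2},\qquad w(x)=\frac{x}{1+x},\qquad v(x)=\frac{x}{\sqrt{1+x}},\qquad u(x)=\frac{\|v(x)\|}{\sqrt n}.$$

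The vector $y=\sqrt n\,R^{-1}(\bar Y_1-\bar Y_2)/2$ has independent $\mathrm N\{0,1+x(t)\}$ coordinates. Put $b_x=w(x)y/\sqrt n$, so that $E\|b_x\|^2=u(x)^2$. By Gaussian conditioning, given the training data and the class of $Y$,

$$R^{-1}(Y-T\mu)\sim\mathrm N\big[\pm b_x,\ I+\operatorname{diag}\{w(x)\}/n\big].\tag{2.2}$$

Let $\Phi$ be the standard normal distribution function. Since $\sup_z|\Phi(\lambda z)-\Phi(z)|=O(|\lambda-1|)$ as $\lambda\to1$, it follows that, uniformly in $x$,

$$e^*=E\,\Phi(-\|b_x\|)+O(1/n).\tag{2.3}$$

Up to $O(1/n)$, this error is attained by the centroid classifier after a convolution $Q^{-1}$ whose squared transfer function is

$$|\varphi_{Q^{-1}}|^2=w(x)/|\varphi_R|^2 .\tag{2.4}$$

The factor $w(x)$ is the classical Wiener gain. Where $x$ is large, (2.4) gives $Q^{-1}=R^{-1}$, as found by Carroll, Delaigle, and Hall. Where $x$ is small, it gives $|\varphi_{Q^{-1}}|\propto|\varphi_T|/|\varphi_R|^2$.

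The difference can be total. Take white noise and $|\varphi_T(t)|^2=\exp(-\sigma^2\|t\|^2)$, where $n,\sigma\to\infty$ and $n\sigma^d=o(N)$. Choose $\alpha$ so that $\|x\|^2=U^2n$ for a fixed $U$. Then $e^*\to\Phi(-U)$. Using $Q^{-1}=R^{-1}$ replaces $\|b_x\|$ in (2.3) by $\langle b_x,y\rangle/\|y\|$. This is $O_P\{(nN)^{-1/2}\sum_tx(t)\}=O_P(\sigma^{-d/2})$, so the error tends to $1/2$.

### 2.3 Choosing the Transform From the Data

Let $\mathcal X$ be the set of vectors $x$ arising from $T\in\mathcal T$ and $\alpha\ge0$, with the distance $n^{-1/2}\|v(x)-v(x')\|$. Choose a largest subset of $\{x\in\mathcal X:u(x)\le U\}$ whose points are more than $\epsilon$ apart, and let $H(\epsilon,U)$ be the logarithm of its size. This subset is an $\epsilon$-net.

Set aside $n_0$ training images, half from each population. For each $x'$ in the net, build the centroid classifier from the remaining images, using the transform (2.4) with $x'$ in place of $x$. Let $\widehat{\mathcal C}$ be a classifier among these that makes fewest mistakes on the images set aside.

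## 3. THEORY

### 3.1 Main Assumptions

Throughout, the data follow the model of Section 2.1, $d$ is fixed, and both $L$ and $n=n(L)$ diverge. The transform $R$ and the nonempty family $\mathcal T$ may depend on $L$. We write $\kappa=\max|\varphi_R|^2/\min|\varphi_R|^2$ for the condition number of the noise covariance.

### 3.2 A Necessary and Sufficient Condition

**Theorem 1.** *For any $\mathcal T$ and $R$, the following are equivalent.*

*(i) $\mathcal R(\mathcal T)\to0$.*

*(ii) $H(\epsilon,U)=o(n)$ for all fixed $\epsilon,U>0$.*

*(iii) There are sequences $\epsilon$, $U$ and $n_0$ for which $\sup_{T\in\mathcal T,\alpha,\mu}\{e(\widehat{\mathcal C})-e^*\}\to0$.*

Thus, if any procedure can make up for not knowing the blur, then so can a convolution chosen by cross-validation and followed by the centroid rule.

### 3.3 Sample Sizes for Three Families of Blurs

The *log-concave* family $\mathcal T_{\rm lc}$ consists of the blurs with $\varphi_T(t)=E\exp(it\cdot X)$ for $t\in\mathcal F$. Here $X$ is any log-concave random vector in $\mathbb R^d$, possibly degenerate, whose covariance has norm at most $L^2$. This covers Gaussian blur, defocus by any convex aperture, uniform linear motion, and their compositions.

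The *nonnegative* family $\mathcal T_+$ consists of the convolutions with probability distributions on $\mathcal D$.

The *infinitely divisible* family $\mathcal T_{\rm id}\subset\mathcal T_+$ uses the laws, at time 1, of continuous-time random walks on $\mathcal D$ with arbitrary jump rates. The corresponding functions $|\varphi_T|^2$ are exactly those of the form $e^{-\Psi}$, with $\Psi$ in the cone

$$\mathcal K=\Big\{\Psi(t)=\sum_{r\in\mathcal D}\nu(r)\{1-\cos(t\cdot r)\}:\ \nu\ge0\Big\}.$$

**Theorem 2.** *Assume that $\kappa$ is bounded.*

*(a) Let $h_N=\log\log N$ if $d=1$ and $h_N=\log N$ if $d\ge2$. Then $\mathcal R(\mathcal T_{\rm lc})\to0$ if and only if $n/h_N\to\infty$. If $n/h_N\to0$, then $\mathcal R(\mathcal T_{\rm lc})\to1/2$.*

*(b) We have $\mathcal R(\mathcal T_{\rm id})\to0$ if $n/\{(\log N)^3(\log\log N)^2\}\to\infty$, and only if $n/(\log N)^3\to\infty$. If $n/(\log N)^3\to0$, then $\mathcal R(\mathcal T_{\rm id})\to1/2$.*

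*(c) We have $\mathcal R(\mathcal T_+)\to0$ if and only if $n/N\to\infty$. If $d\ge2$, $L$ is prime and $n=o(L^{1/4})$, then $\mathcal R(\mathcal T_+)\to1/2$.*

*Under each of the sufficient conditions, vanishing regret can also be achieved without knowing $R$.*

The condition $n/N\to\infty$ suffices even for signed blurs, so nonnegativity alone does not lower the order of the sample size. We do not know whether the factor $(\log\log N)^2$ in (b) can be removed. The search over the net is exhaustive, and we make no claim of computational efficiency.

**Remark 1.** If $\psi\in\mathcal K$, then $e^{-\psi}$ is the characteristic function of a symmetric law, so $1-e^{-\psi}\in\mathcal K$. Integrating $1-e^{-\lambda\psi}$ over $\lambda$, with suitable weights, shows that $\mathcal K$ also contains $\log(1+\psi)$ and $\psi^\gamma$ for $0<\gamma<1$. Hence $\mathcal T_{\rm id}$ contains lattice stable laws and the family (2.9) of Carroll, Delaigle, and Hall with $0<\rho<1$. Since it is closed under composition, part (b) also covers contrasts with an unknown Matérn-type spectrum $(1+\psi)^{-\gamma}$, $\gamma>0$.

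### 3.4 Sparse Approximation of Infinitely Divisible Blurs

We say that $\Psi\in\mathcal K$ has at most $m$ jumps if $\nu$ can be chosen with at most $m$ nonzero values.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\Psi\in\mathcal K$, $A>0$ and $0<\epsilon\le1$, some $\Psi'\in\mathcal K$ with at most $C\epsilon^{-2}(\log N)^2\log^2(2+A)$ jumps satisfies*

$$\|v(Ae^{-\Psi'})-v(Ae^{-\Psi})\|\le\epsilon\,\|v(Ae^{-\Psi})\|.$$

*In particular, $C\epsilon^{-2}(\log N)^2$ jumps suffice for $\|e^{-\Psi'}-e^{-\Psi}\|\le\epsilon\|e^{-\Psi}\|$. For $\epsilon=1/4$, the order $(\log N)^2$ in this last statement cannot be reduced.*

The theorem places no bound on the jump rates. Each jump takes $O(\log N)$ bits to describe, which explains the cube in Theorem 2(b).

## APPENDIX: TECHNICAL ARGUMENTS

### A.1 Preliminaries

The derivative of $v$ is at least $1/(2\sqrt{1+x})$. This gives the first of the following inequalities, and the second is immediate. For scalars $0\le x'\le x$,

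$$\frac{x-x'}{2\sqrt{1+x}}\le v(x)-v(x')\le\frac{x-x'}{\sqrt{1+x}}.\tag{A.1}$$

Consequently, for all $x,x'\ge0$,

$$(1+x)\{w(x)-w(x')\}^2=\frac{(x-x')^2}{(1+x)(1+x')^2}\le4\{v(x)-v(x')\}^2.\tag{A.2}$$

A nonnegative quadratic form $W$ in centered Gaussian variables, with $EW=1$, satisfies $Ee^{-\lambda W}\le(1+2\lambda)^{-1/2}$. Chernoff's bound therefore gives

$$P(W\le\theta)\le(e\theta)^{1/2}.\tag{A.3}$$

Write KL for Kullback–Leibler divergence. Since $x-\log(1+x)\le v(x)^2$,

$$\mathrm{KL}\big[\mathrm N\{0,\operatorname{diag}(1+x)\}\,\big\|\,\mathrm N(0,I)\big]\le n\,u(x)^2/2.\tag{A.4}$$

We use Fano's inequality in the following form: for any event $\mathcal E$,

$$P(\mathcal E)\log\{1/P_0(\mathcal E)\}\le\mathrm{KL}(P\|P_0)+\log2.\tag{A.5}$$

In all lower bounds we take $\mu=0$. The training data then consist of $y$ and independent pure noise, which we treat as part of the classifier's randomization. By Pinsker's inequality and $w\le v$, the law (2.2) is within $u(x)/\sqrt n$ of $\mathrm N(\pm b_x,I)$ in total variation. We may therefore use the latter law whenever $u(x)$ is bounded.

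### A.2 Proof of Theorem 1

That (iii) implies (i) is trivial.

**Proof that (ii) implies (iii).** Let $\epsilon\to0$ and $U\to\infty$ so slowly that $H=H(\epsilon,U)=o(n)$ and $U^2=o(n)$. Choose an even $n_0=o(n)$ with $(H+1)/n_0\to0$.

Condition on $\zeta$ and on the images used to build the candidates. By Hoeffding's maximal inequality, $e(\widehat{\mathcal C})$ exceeds the error rate of any fixed candidate by at most $O[\{(H+1)/n_0\}^{1/2}]$. It remains to find one good candidate.

The candidates use $\gamma n$ images, where $\gamma=1-n_0/n\to1$. For this reduced sample, $x$ becomes $x_1=\gamma x\in\mathcal X$. Let $y$ now refer to the reduced sample, and put

$$b=\frac{w(x_1)y}{\sqrt{\gamma n}},\qquad b'=\frac{w'y}{\sqrt{\gamma n}},\qquad w'=w(x').$$

Estimating the midpoint of the two centroids adds $I/(\gamma n)$ to the covariance in (2.2). Hence candidate $x'$ has error rate

$$E\,\Phi(-\langle b,b'\rangle/\|b'\|)+O(1/n),$$

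where $0/0=0$.

Suppose first that $u(x_1)\le U$, and take $x'$ within $\epsilon$ of $x_1$. By (A.2), $E\|b-b'\|^2\le4\epsilon^2/\gamma$. Also,

$$\langle b,b'\rangle/\|b'\|\ge\|b\|-2\|b-b'\|.\tag{A.6}$$

Since $v(\gamma x)\ge\gamma v(x)$, the variable $\|b\|$ stochastically dominates $\sqrt\gamma\,\|b_x\|$, where $b_x$ refers to the full sample. By (2.3), the error rate is at most $e^*+o(1)$, uniformly.

Suppose next that $u(x_1)>U$. Choose $\delta<1$ with $u(\delta x_1)=U$, and take $x'$ within $\epsilon$ of $\delta x_1$. The quantity

$$g(\lambda)=\frac{\sum_t\lambda w'x_1}{\{n\sum_tw'^2(1+\lambda x_1)\}^{1/2}}$$

increases with $\lambda$. Apply (A.6) to $w(\delta x_1)$ and $w'$, in the inner product with weights $(1+\delta x_1)/n$. Together with (A.2), this gives $g(1)\ge g(\delta)\ge U-4\epsilon$.

Now $\langle b,b'\rangle$ and $\|b'\|^2$ are nonnegative quadratic forms, and $E\langle b,b'\rangle/(E\|b'\|^2)^{1/2}\ge g(1)$. Use (A.3) for the first and Markov's inequality for the second, with $\theta=U^{-1/3}$. With probability tending to 1, $\langle b,b'\rangle/\|b'\|\ge U^{-1/2}(U-4\epsilon)$. So the error rate tends to zero, again uniformly.

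**Proof that (i) implies (ii).** We show that a classifier with vanishing regret determines $x$ up to a short list, even after the amplitude has been reduced so far that the data carry little information.

Fix $\epsilon$, $U$, $\delta\in(0,1)$ and $K\ge1$. Let $\mathcal P$ be the set defining $H(\epsilon,U)$, after discarding the at most one point with $u(x)\le\epsilon/2$. We may assume that $\mathcal P$ is nonempty. Draw $x$ uniformly from $\mathcal P$, and generate the data from $\delta x\in\mathcal X$. Note that

$$\delta\epsilon/2\le u(\delta x)\le\sqrt\delta\,U .$$

Given $y$ and the randomization, the classifier is a fixed decision rule. Let $\mathcal L$ be the list of all $x\in\mathcal P$ that satisfy the following conditions.

1. $c_1\le\|b_{\delta x}\|\le c_2$.
2. For distinguishing the two laws $\mathrm N(\pm b_{\delta x},I)$, the error of the rule exceeds the optimum by at most $\eta_N$.
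3. The sum of $v\{x(t)\}^2$ over the *exceptional* frequencies, those with $y(t)^2\le\theta\{1+\delta x(t)\}$, is at most $\epsilon^2n/100$.

There are positive constants $c_1,c_2,\theta$ and a sequence $\eta_N\to0$ such that the true $x$ lies in $\mathcal L$ with probability at least $1/2$. For condition 1, use (A.3) and Markov's inequality. For condition 2, the excess error is nonnegative and its mean tends to zero. For condition 3, the sum has mean at most $\sqrt\theta\,U^2n$.

We next bound $|\mathcal L|$. For $Z\sim\mathrm N(0,I)$, the excess error in condition 2, with $b=b_{\delta x}$, equals

$$e^{-\|b\|^2/2}\,E\big[\,|\sinh\langle b,Z\rangle|\,;\ \text{the rule disagrees with }\operatorname{sign}\langle b,Z\rangle\text{ at }Z\big].$$

By conditions 1 and 2, the probability of disagreement is $o(1)$, uniformly. The signs of $\langle b,Z\rangle$ and $\langle b',Z\rangle$ differ with probability equal to the angle between $b$ and $b'$, divided by $\pi$. So the vectors $b_{\delta x}$, $x\in\mathcal L$, have pairwise angles $o(1)$. Cut $[c_1,c_2]$ into $n$ equal intervals, and divide $\mathcal L$ into $n$ groups according to $\|b_{\delta x}\|$. Within a group, $\|b_{\delta x}-b_{\delta x'}\|=o(1)$.

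Take $x$ and $x'$ in one group, and a frequency at which $x'\le x$ and $x'\le K$. If it is not exceptional for $x$, then (A.1) and the identity in (A.2) give

$$\{w(\delta x)-w(\delta x')\}^2y^2\ge\theta\delta^2(1+K)^{-2}\{v(x)-v(x')\}^2.$$

If it is exceptional, use $\{v(x)-v(x')\}^2\le v(x)^2$ and condition 3. Treating $x\le x'$ symmetrically, we obtain, for large $N$,

$$\sum_{t:\ \min(x,x')\le K}\{v(x)-v(x')\}^2\le o(n)+\epsilon^2n/50\le\epsilon^2n/16 .$$

Fix one member $x^0$ of the group, and put $B=\{t:x^0(t)>K\}$. Then $|B|\le2U^2n/K$. Off $B$, the vectors $v(x)$ of the group are within $\epsilon\sqrt n/4$ of $v(x^0)$. Their restrictions to $B$ are therefore more than $\epsilon\sqrt n/2$ apart, and they lie in a ball of radius $U\sqrt n$. Comparing volumes gives

$$|\mathcal L|\le n\,(1+4U/\epsilon)^{2U^2n/K}.$$

Apply (A.5) to the event $x\in\mathcal L$, where under $P_0$ the vector $y$ is standard normal and independent of $x$. By (A.4), the divergence is at most $\delta U^2n/2$. Hence

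$$\limsup H(\epsilon,U)/n\le\delta U^2+2U^2K^{-1}\log(1+4U/\epsilon).$$

Let $K\to\infty$ and $\delta\to0$. ∎

### A.3 Proof of the Upper Bounds in Theorem 3

For $\Psi\in\mathcal K$, let $E_\Psi$ denote expectation under the law on $\mathcal F$ proportional to $e^{-\Psi(t)}$. The inequality of Ginibre (1970) states that

$$\operatorname{cov}_\Psi\{\cos(t\cdot r),\cos(t\cdot r')\}\ge0\qquad\text{for all }r,r'\in\mathcal D.\tag{A.7}$$

We recall its proof. Write the covariance as a double sum over $t,t'$, and substitute $t=p+q$, $t'=p-q$. This is a bijection modulo $2\pi$, because $L$ is odd. The result is a positive multiple of

$$\sum_{p,q}\sin(p\cdot r)\sin(p\cdot r')\sin(q\cdot r)\sin(q\cdot r')\exp\Big\{2\sum_z\nu(z)\cos(p\cdot z)\cos(q\cdot z)\Big\}.$$

Expanding the exponential gives a sum of squares with nonnegative coefficients.

The key step is that a first moment under $\Psi$ controls high moments under a multiple of $\Psi$.

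**Lemma 1.** *If $\Psi,\chi\in\mathcal K$ and $k$ is an odd positive integer, then $(E_{k\Psi}\chi^k)^{1/k}\le2E_\Psi\chi$.*

*Proof.* Put $c=E_\Psi\chi$ and $g=(c-\chi)e^{-\Psi}$. The function $g$ is even. Its Fourier coefficients are positive multiples of $-\operatorname{cov}_\Psi\{\chi,\cos(t\cdot r)\}$, which is nonnegative by (A.7). Hence $g^k$ also has nonnegative Fourier coefficients, and in particular $\sum_tg(t)^k\ge0$. Since $k$ is odd and $\chi\ge0$,

$$E_{k\Psi}(\chi-c)_+^k\le E_{k\Psi}(c-\chi)_+^k\le c^k .$$

Minkowski's inequality completes the proof. ∎

**Lemma 2.** *If $\Psi=\psi_1+\dots+\psi_m$ with each $\psi_i\in\mathcal K$, then $E_{\Psi-\psi_i}(1-e^{-\psi_i})\le(\log N)/m$ for some $i$.*

*Proof.* Let $\Psi_i=\psi_1+\dots+\psi_i$ and $\Psi_0=0$. Then

$$\prod_iE_{\Psi_{i-1}}e^{-\psi_i}=N^{-1}\sum_te^{-\Psi(t)}\ge N^{-1},$$

so $\sum_iE_{\Psi_{i-1}}(1-e^{-\psi_i})\le\log N$. For $\Psi^\circ,\psi,\chi\in\mathcal K$, the derivative of $E_{\Psi^\circ+\lambda\psi}\chi$ in $\lambda\ge0$ is $-\operatorname{cov}(\chi,\psi)$, which is at most zero by (A.7). Since $1-e^{-\psi_i}\in\mathcal K$, replacing $\Psi_{i-1}$ by $\Psi-\psi_i$ can only decrease the $i$th term. ∎

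We now delete or double one jump at a time, at random. Random halving of this kind is familiar from Talagrand (1990); the two lemmas identify a jump to which it can safely be applied.

Let $k$ be the smallest odd integer that is at least $\max\{5,\log(1+A)\}$, and put $G(z)=v(Ae^{-z})$. Differentiation shows that $0\le-G'\le G$ and $0\le G''\le G$.

Suppose that the current exponent $\Psi$ is a sum of $m$ terms $\nu(r)\{1-\cos(t\cdot r)\}$. Apply Lemma 2 to $2\Psi/k$, and then Lemma 1. This produces a term $\psi$ such that, with $\Psi^\circ=\Psi-\psi$ and $\chi=1-e^{-2\psi/k}$,

$$(E_{2\Psi^\circ}\chi^k)^{1/k}\le2(\log N)/m .$$

Put $V_j=G(\Psi^\circ+j\psi)$ for $j=0,1,2$, and $\eta=\min(1,\psi)$. Then $\eta\le k\chi$. The law proportional to $V_0^2$ has density at most $1+A\le e^k$ with respect to the law proportional to $e^{-2\Psi^\circ}$. Under the former law, the $L^k$ norm of $\eta$ is therefore at most

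$$\theta_m=2ek(\log N)/m .$$

Since $k\ge4$, it follows that $\|V_0\eta\|\le\theta_m\|V_0\|$ and $\|V_0\eta^2\|\le\theta_m^2\|V_0\|$.

The bounds on $G$ give $|V_j-V_1|\le V_0\eta$ and $|V_0-2V_1+V_2|\le V_0\eta^2$. If $\theta_m\le1/2$, then $\|V_0\|\le2\|V_1\|$, and so

$$\|V_j-V_1\|\le2\theta_m\|V_1\|,\qquad\big\|\tfrac12(V_0+V_2)-V_1\big\|\le\theta_m^2\|V_1\|.\tag{A.8}$$

Replace $\psi$ by $0$ or by $2\psi$, with equal probabilities, and repeat. Let $V^*$ be the initial value of $G(\Psi)$. Stop as soon as $\|G(\Psi)-V^*\|>\epsilon\|V^*\|$, or the number of terms is at most

$$m_0=\lceil72\,\epsilon^{-2}(2ek\log N)^2\rceil .$$

Before stopping, $\theta_m\le1/2$ and $\|V_1\|\le2\|V^*\|$. On average, at most two steps are taken at each value of $m$. So the process terminates, and the expected sum of $\theta_m^2$ over all steps is at most

$$\tau=2(2ek\log N)^2/m_0\le\epsilon^2/36 .$$

Decompose the total change in $G(\Psi)$ into a martingale and a drift. By (A.8), the martingale has mean squared norm at most $16\tau\|V^*\|^2$, and the drift has mean norm at most $2\tau\|V^*\|$. The expected final distance from $V^*$ is thus at most $(4\sqrt\tau+2\tau)\|V^*\|<\epsilon\|V^*\|$. Some outcome therefore ends within $\epsilon\|V^*\|$ of $V^*$, and that outcome has at most $m_0$ terms.

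This proves the first assertion. The second follows from it and (A.1), on taking $A=1$ and replacing $\epsilon$ by $\epsilon/3$. Optimality is proved in Section A.5. ∎

### A.4 Proof of Sufficiency in Theorem 2

By (A.1), multiplying the coordinates of $x$ and $x'$ by common factors in $[1/\kappa,\kappa]$ changes $u$ and the distance by bounded factors. So condition (ii) does not depend on $R$, and we verify it for white noise. Then $x=AS$, where $S=|\varphi_T|^2\le1=S(0)$.

Two observations are used repeatedly. First, if $0\le S'\le1$, then (A.1) gives $\{v(AS)-v(AS')\}^2\le A^2|S-S'|/(1+A)$, while $v(AS)^2\ge A^2S^2/(1+A)$. Hence

$$n^{-1}\|v(AS)-v(AS')\|^2\le u(AS)^2\,\|S-S'\|_1/\|S\|^2.\tag{A.9}$$

Second, for $A<A'$ we have $\|v(A'S)-v(AS)\|^2\le\|v(A'S)\|^2-\|v(AS)\|^2$. So, for fixed $\epsilon$ and $U$, a bounded number of amplitudes suffices for each spectrum. It is therefore enough to count approximating spectra $S'$.

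**Part (a).** Write $S(t)=F(Bt)$. Here $B$ is the square root of the covariance of $X$, and $F=|\hat f|^2$ for a log-concave density $f$ with mean zero and identity covariance. Degenerate directions are filled in with independent normal coordinates.

Such densities are bounded by $C\exp(-c\|z\|)$, with constants depending only on $d$. Moreover, weak convergence among them implies convergence almost everywhere (Cule and Samworth 2010; Kim and Samworth 2016). They are thus totally bounded in $L^2\{(1+\|z\|^2)^d\,dz\}$, and their transforms are totally bounded in the Sobolev space of order $d$. By Sobolev's inequality on each cube and the Cauchy–Schwarz inequality, the functions $F$ are totally bounded in the norm

$$\|F\|_*=\sum_\Delta\sup_\Delta|F|,$$

where $\Delta$ runs over the unit lattice cubes.

Divide a cube $\Delta$ into boundedly many pieces of diameter at most $1/2$, and divide $\mathcal F$ into its $2^d$ orthants. Differences of frequencies in one orthant lie in $\mathcal F$. Since $F(z)\ge1-\|z\|^2$,

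$$\#\{t:Bt\in\Delta\}\le C\,\#\{t:\|Bt\|\le1/2\}\le C\|S\|^2 .$$

Consequently $\sum_t|F-F'|(Bt)\le C\|F-F'\|_*\|S\|^2$. By (A.9), boundedly many functions $F$ suffice at any fixed accuracy. These functions are uniformly Lipschitz and $\|B\|\le L$, so the entries of $B$ can be rounded to multiples of $N^{-2}$. This gives $H(\epsilon,U)=O(\log N)$.

When $d=1$ and $B\ge1$, write $B=\lambda2^j$ with $1\le\lambda<2$. The same argument applies to the functions $F(\lambda\,\cdot)$, and there are only $O(\log N)$ values of $j$. When $B<1$, the spectra are uniformly Lipschitz and $\|S\|^2\ge cN$, so boundedly many suffice. Thus $H(\epsilon,U)=O(\log\log N)$.

**Part (b).** If $u(AS)\le U$, then the frequency $t=0$ shows that $A\le U^2n+1$. By Theorem 3, it suffices to consider exponents with $m=O\{(\log N)^2(\log n)^2\}$ jumps.

A nonzero value of $1-\cos(t\cdot r)$ is at least $8/L^2$. So capping the rates at $N^3$ and rounding them to multiples of $N^{-4}$ changes $S$ by $O(N^{-2})$ in $\ell^1$ norm. At most $N^{Cm}$ spectra remain. By (A.9),

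$$H(\epsilon,U)=O\{(\log N)^3(\log n)^2\},$$

which is $o(n)$ under the stated condition.

**Part (c).** Comparing volumes in $\mathbb R^N$ gives $H(\epsilon,U)\le N\log(1+2U/\epsilon)$.

**Unknown $R$.** Take the net for white noise, and multiply its members by $|\varphi_R(0)|^2/|\varphi_R|^2$. This gives a net for $R$, with $\epsilon$ and $U$ changed by bounded factors. In the resulting transforms (2.4), replace $|\varphi_R|^2$ by the pooled within-class periodogram of the images used to build the candidates.

That periodogram is independent of $\zeta$ and of the class averages. At each frequency, its ratio to $|\varphi_R|^2$ is a normalized chi-squared variable with at least $n-n_0-2$ degrees of freedom. So the effect in Section A.2 is to replace $w'$ by $w''=w'(1+\varepsilon_t)$, where $\sup_tE\varepsilon_t^2=O(1/n)$. Uniformly in $x$,

$$\sum_tw''x=\{1+o_P(1)\}\sum_tw'x,\qquad\sum_t(1+x)(w''-w')^2=O_P(1/n)\sum_t(1+x)w'^2 .$$

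Conditionally on the periodogram, and since $U^2=o(n)$, both cases in the proof that (ii) implies (iii) go through. ∎

### A.5 Proof of the Lower Bounds

The cosine of two spectra is $\langle S,S'\rangle/(\|S\|\|S'\|)$.

**Lemma 3.** *Let $\kappa$ be bounded and $h_N\to\infty$. Suppose that for each $\rho>0$ there is a $c>0$ with the following property. For large $N$, the family $\mathcal T$ contains $M\ge\exp(ch_N)$ blurs whose spectra $S=|\varphi_T|^2\le1$ have pairwise cosines at most $\rho$ and satisfy $\min\|S\|^2/h_N\to\infty$. Then $\mathcal R(\mathcal T)\to0$ only if $n/h_N\to\infty$, and $\mathcal R(\mathcal T)\to1/2$ if $n/h_N\to0$.*

*Proof.* Work along a sequence on which $n=O(h_N)$. Fix $U$, and choose the amplitudes so that each $\|x\|^2=U^2n$. The vectors $x$ have cosines at most $\kappa^2\rho$, and their largest coordinate, $a$, tends to zero. Thus $v(x)=\{1+o(1)\}x$. For $U=1$ and small $\rho$ we get $H(1,1)\ge ch_N$, and Theorem 1 gives the first claim.

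Now let $n=o(h_N)$. Under $x$ we have $\|b_x\|\to U$ in probability, so $e^*\to\Phi(-U)$. Draw $x$ uniformly, then $y$, and then $x'$ from the posterior distribution given $y$. Let $P_0$ make $x$, $x'$ and $y$ independent, with $x,x'$ uniform and $y$ standard normal.

By the chain rule and (A.4), the divergence from $P_0$ is at most $U^2n$. So (A.5) gives $P(x=x')\to0$. Since $E\exp\{\lambda(Z^2-1)\}\le\exp(2\lambda^2)$ for standard normal $Z$ and $|\lambda|\le1/4$,

$$\log E_0\exp\Big\{a^{-1}\sum_txx'(y^2-1)\Big\}\le2U^2n .$$

The variational inequality $EW\le\mathrm{KL}(P\|P_0)+\log E_0e^W$ now yields $E\sum_txx'(y^2-1)\le3aU^2n$. As $0\le\langle b_x,b_{x'}\rangle\le n^{-1}\sum_txx'y^2$, we obtain

$$E\langle b_x,b_{x'}\rangle\le U^2\kappa^2\rho+o(1).$$

Given $y$, restrict the posterior to $\{x:\|b_x\|\le2U\}$. Its remaining mass $p$ tends to 1 in probability. Let $f_\pm$ be the density, relative to $\mathrm N(0,I)$, of the mixture of the laws $\mathrm N(\pm b_x,I)$ over this restricted posterior. Integrating twice over the restricted posterior,

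$$\int(f_\pm-p)^2\,d\mathrm N(0,I)=\iint\big(e^{\langle b_x,b_{x'}\rangle}-1\big)\le e^{4U^2}\iint\langle b_x,b_{x'}\rangle .$$

So the two predictive laws have expected total variation distance at most $C_U\kappa\sqrt\rho+o(1)$. Therefore

$$\liminf\mathcal R(\mathcal T)\ge\tfrac12-C_U\sqrt\rho\,\limsup\kappa-\Phi(-U).$$

Let $\rho\to0$ and then $U\to\infty$. ∎

We also need a counting fact. A random $m$-subset of $P$ points meets a given $m$-subset in at least $\eta m$ points with probability at most $2^m(m/P)^{\eta m}$. So, from any collection containing at least half of all $m$-subsets, greedy selection produces at least

$$2^{-m-1}(P/m)^{\eta m}\tag{A.10}$$

subsets whose pairwise intersections have fewer than $\eta m$ points.

**Part (a).** For $d=1$, take $S(t)=\exp(-\sigma^2t^2)$, with $\sigma\le\sqrt L$ running over the nonnegative powers of a large constant $K$. Then $\|S\|^2\asymp L/\sigma$ and $\langle S,S'\rangle\le CL/\max(\sigma,\sigma')$. The cosines are $O(K^{-1/2})$, and there are of order $\log N$ spectra.

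For $d\ge2$, take the Gaussian motion blurs $S_\theta(t)=\exp\{-L(t_1-\theta t_2)^2\}$, where $\theta\in[0,1]$ is a multiple of $L^{-1/4}$. Then $\|S_\theta\|^2\asymp NL^{-1/2}$. For $\theta\ne\theta'$, with midpoint $\bar\theta$,

$$\langle S_\theta,S_{\theta'}\rangle=\sum_t\exp\{-2L(t_1-\bar\theta t_2)^2-L(\theta-\theta')^2t_2^2/2\}=O(NL^{-3/4}).$$

Lemma 3 applies in both cases.

**Part (b).** Fix a large $K$, and put $C_K=4(1+e^{9K^2})$. There is an integer $J$ with the following property. Suppose that all mixed moments of a pair $(f,f')$, up to order $J$, are within $1/J$ of those of two independent standard normal variables. Suppose also that $Ee^{3Kf}$ and $Ee^{3Kf'}$ are at most $C_K$. Then

$$Ee^{K(f+f')}\le2e^{K^2},\qquad Ee^{2Kf}\ge e^{2K^2}/2,\qquad Ee^{2Kf'}\ge e^{2K^2}/2.\tag{A.11}$$

Indeed, a sequence of counterexamples with $J\to\infty$ would converge in law to independent normals, by the method of moments. The three exponentials would be uniformly integrable, which gives a contradiction.

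Put

$$m=\lfloor(\log N)^2/(32K^2)\rfloor,\qquad P=\lfloor N^{1/(2J)}\rfloor,$$

and fix a small $\eta>0$. By (A.10), there are at least $\exp\{c(\log N)^3\}$ subsets $I\subset\{1,\dots,P\}$ of size $m$ whose pairwise intersections have fewer than $\eta m$ points. Draw $r_1,\dots,r_P$ independently and uniformly from $\mathcal D$, and define

$$f_I(t)=(2/m)^{1/2}\sum_{i\in I}\cos(t\cdot r_i),\qquad S_I(t)=\exp[K\{f_I(t)-f_I(0)\}].$$

Each $S_I$ is the spectrum of a blur in $\mathcal T_{\rm id}$, and $Kf_I(0)\le(\log N)/4$.

A given relation $\sum_iz_ir_i=0$, with integers $z_i$ and $0<\sum|z_i|\le J$, has probability at most $J^d/N$. There are at most $(2P+1)^J=O(N^{1/2})$ such relations, so with probability tending to 1 none holds.

For $t\ne0$, Hoeffding's lemma gives $Ee^{3Kf_I(t)}\le e^{9K^2}$, while $e^{3Kf_I(0)}\le N^{3/4}$. Hence $N^{-1}\sum_te^{3Kf_I(t)}\le C_K$ with probability at least $3/4$. We can therefore fix the $r_i$ so that there is no relation as above and this bound holds for at least half of the sets $I$. Keep only those sets.

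Now let $t$ be uniform on $\mathcal F$. Since there are no short relations, the moments of $(f_I,f_{I'})$ up to order $J$ are the same as if the angles $t\cdot r_i$ were independent and uniform on the circle. As $m\to\infty$, they therefore approach the moments of a standard normal pair with correlation at most $\eta$. For small $\eta$ and large $N$, (A.11) applies to every pair $I\ne I'$.

So the $S_I$ have cosines at most $4e^{-K^2}$, and $\|S_I\|^2\ge N^{1/2}/2$. As $K$ is arbitrary, Lemma 3 applies with $h_N=(\log N)^3$.

The same family proves the last assertion of Theorem 3. Suppose that $m'$ jumps always suffice for $\epsilon=1/4$. After the rounding in Section A.4, each $S_I$ is within relative distance $1/3$ of one of $N^{Cm'}$ fixed vectors. Two spectra with cosine at most $1/2$ cannot share such a vector. Hence $m'\ge c(\log N)^2$.

**Part (c).** Suppose that $n=O(N)$ along a subsequence. Let $r_1,\dots,r_P$, with $P=(N-1)/2$, represent the pairs $\{r,-r\}$, $r\ne0$. Choose $m\asymp n$ with $m\le P/16$, and define $f_I$ as above.

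By Hoeffding's inequality for sampling without replacement, at least half of all $m$-subsets satisfy $N^{-1}\sum_{t\ne0}f_I(t)^4\le C_0$, where $C_0$ is an absolute constant. By (A.10), we can select $2^{m-1}$ of these with intersections smaller than $m/2$. For any two of them, orthogonality gives $\|f_I-f_{I'}\|^2\ge N$, and $f_I(0)=f_{I'}(0)$.

Put $K=8\sqrt{C_0}$. The function $(K+f_I)/(K+\sqrt{2m})$ is the transfer function of a probability distribution. So

$$x_I=(n/N)^{1/2}(K+f_I)^2$$

belongs to $\mathcal X$ for white noise. Using $v(x)^2\le x$ at $t=0$ and $v(x)\le x$ elsewhere, we see that $u(x_I)$ is bounded.

The frequencies at which $\max(|f_I|,|f_{I'}|)>K/2$ contribute at most $32C_0N/K^2=N/2$ to $\|f_I-f_{I'}\|^2$. At the other frequencies, $x_I$ and $x_{I'}$ are bounded, and

$$|x_I-x_{I'}|\ge(n/N)^{1/2}K|f_I-f_{I'}|.$$

By (A.1), $\|v(x_I)-v(x_{I'})\|^2\ge cn$. Thus condition (ii) of Theorem 1 fails for white noise, and hence for every $R$ with bounded $\kappa$.

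Finally, let $d\ge2$, let $L$ be prime, and let $n=o(L^{1/4})$. The first coordinate plane of $\mathcal D$ contains $L+1$ lines through the origin. For a set $I$ of $n$ such lines, average the uniform distributions on them. The resulting spectra satisfy

$$\langle S_I,S_{I'}\rangle=L^{d-2}\{1+|I\cap I'|(L-1)/n^4\}.$$

By (A.10), for each $\eta>0$ there are $\exp(cn\log L)$ such spectra with cosines at most $\eta+o(1)$. Lemma 3 applies with $h_N=n\min\{\log L,(L/n^4)^{1/2}\}$, and gives $\mathcal R(\mathcal T_+)\to1/2$. ∎
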